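# Recovering Causal Effects from Selection Bias Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a causal effect is determined by a known causal graph and a strictly positive distribution observed under selection bias. Without selection, the ID algorithm answers this question in polynomial time, and several extensions of it to selected data have been proposed. We prove that no extension can be complete. For finite-valued variables the question is undecidable, and in fact $\Pi^0_1$-complete. This holds for the effect in the whole population and for the effect in the selected sub-population, even with one treatment, one outcome, and selection on independent binary covariates. The proof compares two explanations of the same data through hybrid distributions, and uses the resulting equations to simulate a counter machine.

## 1 Introduction

Data in epidemiology, economics and machine learning often describe only those units that passed through some filter. Before estimating a causal effect from such data, one needs to know whether the effect is determined by them at all. When confounding is the only obstacle, this can be read off from the causal graph (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Selection makes an additional kind of argument available.

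**Example 1 (Two selection criteria).** Consider the graph with edges

$$Y\leftrightarrow B\leftrightarrow Z_1\leftrightarrow K\leftrightarrow Z_2\leftrightarrow X,\qquad B\to X,\quad K\to X,\quad X\to Y,\qquad Z_1\to S\leftarrow Z_2,$$

where a unit is recorded if $S=1$. The data give the distribution of $B,K,X,Y$ conditional on $Z_1,Z_2$, but not the population distributions of $Z_1$ and $Z_2$.

Suppose that we reweight the data so that $Z_1$ and $Z_2$ are independent, with guessed marginals. If either guess is right, the bidirected path from $Y$ to $X$ is broken at that variable, and adjusting for $B,K$ yields $P(y\mid\mathrm{do}(x))$.

Now take any two models that explain the data. Use the marginal of $Z_1$ from the first and that of $Z_2$ from the second. The adjustment is then correct in both models, so they have the same causal effect. The effect is therefore determined, although the argument determines neither marginal.

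We show that arguments of this kind can carry out arbitrary computations.

**Contributions.**

- We encode counter machines by equations between conditional expectations under a strictly positive distribution (Section 3.2).
- We construct a causal graph in which two models that explain the same data must supply a solution to these equations. A suitable nonzero solution, in turn, gives two such models with different effects (Sections 3.3–3.5).
- We conclude that recoverability is $\Pi^0_1$-complete. No sound and effective extension of do-calculus derives all recoverable effects, and the size of counterexamples has no computable bound (Section 3.6).

**Related work.** Bareinboim et al. (2014) characterized the conditional probabilities that can be recovered from selected data. Bareinboim and Tian (2015) gave an algorithm for causal effects that is complete without latent confounding and sound in general. Correa et al. (2019) reported that it is also complete with confounding. Our theorem shows that this cannot hold when the selected distribution is required to be strictly positive, as in Definition 2. Kivva et al. (2022) explain why identification formulas need positivity, and how completeness proofs can fail once it is imposed.

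For sub-population effects with latent confounding, Abouei et al. (2024) gave a sound algorithm and left its completeness open. Chen and Mooij (2026) gave a complete algorithm for a different question, in which identification must hold throughout the class represented by a partial ancestral graph. Kivva et al. (2026) showed that do-calculus is incomplete for a more general identification problem. Our result rules out every algorithm, for one graph and one selected distribution.

Conditional independence implication is also undecidable (Li, 2023; Kühne and Yashfe, 2022). Those reductions use deterministic relations, which positivity excludes.

Three ingredients of our proof have earlier sources. Example 1 rests on double robustness (Bang and Robins, 2005). Representing a halting computation by a finite nilpotent structure goes back to Gurevich (1966). Our counterexamples adapt the parity and perturbation constructions of Shpitser and Pearl (2006) and Evans (2018).

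## 2 Background

Capitals denote variables, lower case letters their values, and boldface letters sets of variables.

### 2.1 Causal Graphical Models

An *acyclic directed mixed graph* has directed edges, bidirected edges and no directed cycle. The *districts* of a node set are the connected components of the bidirected edges within that set.

A *model* for the graph has mutually independent exogenous variables. Each node $A$ is a function of its parents and of a set $\mathbf U_A$ of exogenous variables, and the function may ignore some arguments. We require $\mathbf U_A\cap\mathbf U_B=\emptyset$ for distinct nodes unless $A\leftrightarrow B$. All variables have finite ranges, which the graph does not specify.

For a node set $\mathbf R$, the *factor* $Q[\mathbf R](\mathbf v)$ is the probability that the structural equations of all nodes in $\mathbf R$ hold at $\mathbf v$ (Tian and Pearl, 2002). It depends only on the values of $\mathbf R$ and its parents, and it is positive if the joint distribution is. Three properties follow directly from the definition.

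- **(Q1)** If $\mathbf R$ contains the parents of all its nodes, then $Q[\mathbf R]$ is the marginal distribution of $\mathbf R$.
- **(Q2)** If $\mathbf R$ and $\mathbf R'$ are disjoint and no bidirected edge joins them, then $Q[\mathbf R\cup\mathbf R']=Q[\mathbf R]\,Q[\mathbf R']$.
- **(Q3)** If $A\in\mathbf R$ has no child in $\mathbf R$, then $\sum_a Q[\mathbf R]=Q[\mathbf R\setminus\{A\}]$.

### 2.2 Selection Bias and Recoverability

The graph has observed nodes $\mathbf V$ and a binary selection node $S$ without children. A model is *positive* if $P(\mathbf v,S=1)>0$ for all $\mathbf v$.

**Definition 2 (Recoverability).** The effect $P(y\mid\mathrm{do}(x))$ is *recoverable* if it agrees in any two positive models with the same distribution $P(\mathbf V\mid S=1)$. Recoverability of the sub-population effect $P(y\mid\mathrm{do}(x),S=1)$ is defined in the same way.

The second notion is the s-ID problem of Abouei et al. (2024).

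## 3 Undecidability of Recoverability

Recall that $\Pi^0_1$ is the class of problems whose complement is recursively enumerable.

**Theorem 3.** *Given a graph and nodes $X,Y$, it is $\Pi^0_1$-complete to decide whether $P(y\mid\mathrm{do}(x))$ is recoverable. The same holds for $P(y\mid\mathrm{do}(x),S=1)$.*

*Both problems remain $\Pi^0_1$-hard under any combination of the following restrictions:*

1. *The parents of $S$ are mutually independent and have no parents.*
2. *All observed variables are binary, except for twelve that are not parents of $S$.*
3. *Each exogenous variable enters at most two structural equations.*
4. *The selection rate $P(S=1)$ is known.*

We first formalize the argument of Example 1. We then translate a machine into equations and the equations into a graph, and prove the two directions of the reduction.

### 3.1 Hybrid Distributions

In our graphs $\mathbf V=\mathbf Z\cup\mathbf N$, where $\mathbf Z$ is the set of parents of $S$. We call its members *switches*. Switches have no parents, no children other than $S$, and no edges among themselves. The node $S$ has no bidirected edges.

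Let $M_0,M_1$ be positive models with the same selected distribution. In each model the switches are independent, and $\mathbf N$ is independent of $S$ given $\mathbf Z$. Hence $P(\mathbf n\mid\mathbf z)$ is common to both. A *coloring* $c$ assigns a value $c_j\in\{0,1\}$ to each switch $Z_j$. It defines the positive *hybrid distribution*

$$H_c(\mathbf n)=\sum_{\mathbf z}P(\mathbf n\mid\mathbf z)\prod_j P_{c_j}(z_j).$$

The switch $Z_j$ is *foreign* to $M_\theta$ if $c_j\ne\theta$.

**Lemma 4 (Two descriptions of a hybrid).** *For each $\theta\in\{0,1\}$ there is a model $M^c_\theta$ on $\mathbf N$ with distribution $H_c$. Its graph consists of the original edges within $\mathbf N$, together with a bidirected edge between any two neighbors of the same foreign switch.*

*Its factor $Q^c_\theta[\mathbf R]$ depends on $c$ only through the switches adjacent to $\mathbf R$. If none of these is foreign, it equals the factor $Q_\theta[\mathbf R]$ of $M_\theta$.*

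*Proof.* Keep the structural equations of $M_\theta$ and multiply its exogenous distribution by $\prod_jP_{c_j}(Z_j)/P_\theta(Z_j)$. This gives $\mathbf N$ the distribution $H_c$.

The $j$th weight has mean one and depends only on $\mathbf U_{Z_j}$, and these sets are disjoint. Merging $\mathbf U_{Z_j}$ into one exogenous variable for each foreign switch therefore restores independence and gives the stated graph. Finally, $Q^c_\theta[\mathbf R]$ concerns only the exogenous variables of $\mathbf R$, so the weights of switches not adjacent to $\mathbf R$ average out. ∎

We write $Q^*_\theta$ for the factors under the coloring that makes every switch foreign to $M_\theta$.

### 3.2 Counter Machines and Conditional Expectations

Let $\mathbf W$ consist of three blocks $\mathbf W^l=\{W^l_0,W^l_1,W^l_2,W^l_3\}$, $l=1,2,3$. A distribution of $\mathbf W$ is *admissible* if it has finite ranges, is strictly positive, and makes the blocks independent.

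An *averaging system* has unknown real functions $f_1,\dots,f_n$ of $\mathbf W$. It consists of finitely many equations

$$f_j=\mathbb E[f_i\mid\mathbf T],\qquad\mathbf T\subseteq\mathbf W,\tag{1}$$

together with the normalization

$$\mathbb E[f_1\mid\mathbf W^1,\mathbf W^2]=0.\tag{2}$$

A *two-counter machine* has finitely many states, including a halting state. Every other state has one instruction, of one of two kinds:

- Increment a counter and go to $q'$.
- If a counter is zero, go to $q'$. Otherwise decrement it and go to $q''$.

Non-halting from zero counters is $\Pi^0_1$-complete (Minsky, 1967).

**Proposition 5.** *From a two-counter machine one can compute an averaging system with the following properties.*

*(a) If the machine does not halt, every solution under every admissible distribution has $f_1=0$.*

*(b) If it halts, there is a solution under an admissible distribution such that $f_1$ takes values in $\{-1,1\}$. This distribution is generated by independent signs, each shared by at most two variables of one block. Given the signs, the variables are independent and have strictly positive distributions.*

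*Proof.* Add a third counter, the *clock*. Route every jump through a new state that increments the clock. Every second step of any run now increments it. A configuration is a pair $(q,m)$ with $m\in\mathbb N^3$, and the initial configuration is $(q_1,0)$. Let $1_l$ denote the $l$th unit vector.

Define the *type* of a counter value by $\tau(0)=0$, and by $\tau(k)\in\{1,2,3\}$ with $\tau(k)\equiv k \pmod 3$ for $k>0$. We apply $\tau$ to vectors coordinatewise. The possible pairs of *successive types* are $(0,1),(1,2),(2,3),(3,1)$. Put

$$\Pi^l_a=\mathbb E\big[\,\cdot\mid W^l_a,\ \mathbf W\setminus\mathbf W^l\big].$$

There is one unknown $f_{q,t}$ for each state $q$ and each $t\in\{0,1,2,3\}^3$, and $f_1=f_{q_1,0}$.

Suppose that the instruction at $q$ acts on counter $l$. Let $t,t'$ range over vectors that agree outside coordinate $l$ and have successive types $(t_l,t'_l)$. We impose

$$\begin{aligned}
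f_{q,t}&=\Pi^l_{t_l}f_{q',t'}&&\text{for an increment leading to }q',\\
f_{q'',t}&=\Pi^l_{t_l}f_{q,t'}&&\text{for a decrement leading to }q'',\\
f_{q,t}&=f_{q',t}&&\text{for a zero branch leading to }q'\text{, when }t_l=0.
\end{aligned}\tag{3}$$

All of these have the form (1), the last with $\mathbf T=\mathbf W$.

(a) By independence, $\Pi^l_a$ acts on block $l$ alone, so operators for different blocks commute. Let $\Lambda^l_k=\Pi^l_{\tau(0)}\cdots\Pi^l_{\tau(k-1)}$, with $\Lambda^l_0$ the identity. By (3), the function

$$\Lambda^1_{m_1}\Lambda^2_{m_2}\Lambda^3_{m_3}f_{q,\tau(m)}$$

is unchanged by a step of the machine. It therefore equals $f_1$ throughout the run.

Let $\operatorname{osc}(f)$ be the largest change in $f$ obtainable by changing only $\mathbf W^3$. None of the operators increases $\operatorname{osc}$. By positivity, there is $\kappa\in(0,1)$ with $P(w^3_b\mid w^3_a)\ge\kappa$ for all $a\neq b$ and all values.

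Suppose that $f$ depends on the third block only through $W^3_b$, and that $a\ne b$. Any two of the conditional distributions used by $\Pi^3_a$ share mass at least $\kappa$, so $\operatorname{osc}(\Pi^3_af)\le(1-\kappa)\operatorname{osc}(f)$. It follows that along the run

$$\operatorname{osc}(f_1)\le(1-\kappa)^{m_3-1}\max_{q,t}\operatorname{osc}(f_{q,t}).$$

The clock is unbounded, so $f_1$ does not depend on $\mathbf W^3$. Equation (2) then gives $f_1=0$.

(b) Let $\mathcal K$ be the set of configurations whose runs end in the same halting configuration as the initial run. The final clock value bounds the lengths of these runs, so $\mathcal K$ is finite. By determinism, the two ends of any step are either both in $\mathcal K$ or both outside it. Let $k_*\ge3$ bound all counters in $\mathcal K$.

Independently for each block, take independent uniform signs $\eta_0,\dots,\eta_{k_*+1}$. Given these, take independent signs $\chi_0,\dots,\chi_{k_*}$ with

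$$\mathbb E[\chi_k\mid\eta]=(\eta_k+\eta_{k+1})/3,$$

and set $W_a=(\chi_k:\tau(k)=a)$. This distribution has the required form.

We have $\mathbb E[\chi_k\mid\chi_{k-1}]=\chi_{k-1}/9$, and two groups of the $\chi_k$ are independent if their index sets are at distance at least two. Suppose that $(a,\tau(k))$ are successive types. Then $\tau(k+1)\ne a$, and distinct indices of type $a$ differ by at least three. Consequently

$$\mathbb E[\chi_k\mid W_a]=\begin{cases}\chi_{k-1}/9&\text{if }\tau(k-1)=a,\\0&\text{otherwise.}\end{cases}$$

Define

$$\phi_m=\prod_{l=1}^39^{m_l}\chi^l_{m_l},\qquad f_{q,t}=\sum_{m:\ \tau(m)=t,\ (q,m)\in\mathcal K}\phi_m .$$

For $t,t'$ as in (3) and any state $p$, we obtain

$$\Pi^l_{t_l}f_{p,t'}=\sum_{m:\ \tau(m)=t,\ (p,m+1_l)\in\mathcal K}\phi_m .$$

Membership in $\mathcal K$ is the same at both ends of a step, so all equations (3) hold. Finally, $f_1=\chi^1_0\chi^2_0\chi^3_0$ takes values in $\{-1,1\}$ and satisfies (2). ∎

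### 3.3 The Graph

Fix an averaging system. Start with the edge $X\to Y$ and the nodes $\mathbf W$, with all bidirected edges inside each block. Add a node $O$ with parent set $\mathbf W$, and write $\overline{\mathbf W}=\mathbf W\cup\{O\}$.

**Gadgets.** A *link* between nodes $A$ and $A'$, written $A\sim A'$, is a path

$$A\leftrightarrow Z\leftrightarrow K\leftrightarrow Z'\leftrightarrow A'$$

with two new switches $Z,Z'$ and a new *covariate* $K$.

A gadget $g$ has a *gate* $D_g\to X$, a covariate $B_g$ with $X\leftrightarrow B_g\leftrightarrow Y$, and a *read set* $\mathbf T_g\subseteq\overline{\mathbf W}$. There are two kinds.

- A *reading gadget* has a link $B_g\sim D_g$.
- An *averaging gadget* has two more covariates $L_g,L'_g$ and links $B_g\sim L_g$ and $L'_g\sim D_g$. It also has edges $L_g\leftrightarrow A\leftrightarrow L'_g$ for every $A\in\overline{\mathbf W}\setminus\mathbf T_g$.

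The parents of $D_g$ are $\mathbf T_g$ and all covariates of $g$, including those in its links. Covariates have no parents and no other children. We include the following gadgets.

| Gadget | Kind | Read set |
|---|---|---|
| $\alpha_1$ | averaging | $\mathbf W^1\cup\mathbf W^2\cup\{O\}$ |
| $\alpha_i$, for $2\le i\le n$ | reading | $\overline{\mathbf W}$ |
| $\beta_r$, for each equation $r$ of the form (1) | reading | $\mathbf T\cup\{O\}$ |
| $\gamma_r$, for each equation $r$ of the form (1) | averaging | $\mathbf T\cup\{O\}$ |
| $\omega$ | averaging | $\mathbf W$ |
| $\sigma$ | reading | $\overline{\mathbf W}$ |

Given a positive distribution of $\overline{\mathbf W}$, each averaging gadget defines an operator on functions $h(\mathbf w,o)$:

$$\mathsf A_gh=\begin{cases}\mathbb E[h(\mathbf W,o)\mid\mathbf T_g\cap\mathbf W]&\text{if }g\ne\omega,\\ \sum_oP(o\mid\mathbf w)\,h(\mathbf w,o)&\text{if }g=\omega.\end{cases}$$

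In the first case $o$ is held fixed and is not conditioned on.

**Probes.** The switches introduced so far are called *primary*. A *probe* is a pair $(\alpha,\mathcal B)$ from the list

$$(\alpha_j,\{\beta_r\}),\qquad(\alpha_i,\{\beta_r,\gamma_r\}),\qquad(\alpha_1,\{\omega\}),$$

where $r$ ranges over the equations $f_j=\mathbb E[f_i\mid\mathbf T]$. A probe colors the switches of $\alpha$ with 1 and those of the gadgets in $\mathcal B$ with 0. In every other link, it colors the first switch 0 and the second switch 1.

A coloring $c$ of the primary switches is *allowed* if it is constant, or if $c$ or $1-c$ comes from a probe. Otherwise it is *forbidden*.

**The guard.** Probes will force the equations of the system. The guard prevents forbidden colorings from forcing further equations.

It has a gate $D_0\to X$ and a covariate $B_0$. The node $B_0$ has bidirected edges to $X$, to $Y$, and to every primary switch. To *join* two switches means to add a new guard covariate with a bidirected edge to each. The parents of $D_0$ are $\overline{\mathbf W}$ and all guard covariates, which have no other directed edges.

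For each forbidden coloring $b$, list the $s\ge1$ pairs of primary switches that $b$ colors differently. Add a *chain* $C_0,\dots,C_{2s+2}$ as follows.

1. The ends $C_0$ and $C_{2s+2}$ are the members of the first pair. All other chain nodes are new switches.
2. Join consecutive chain nodes.
3. For $1\le k\le s$, join $C_{2k}$ to both members of the $k$th pair.
4. Give each odd-numbered chain node a bidirected edge to $D_0$.

Finally, make every switch a parent of $S$. The resulting graph $\mathcal G$ is computable from the system, is acyclic, and satisfies the assumptions of Section 3.1.

**Lemma 6 (Guard).**

*(a) Each probe coloring extends to a coloring $c$ of all switches such that, in both graphs of Lemma 4, the district of $D_0$ contains neither $X$ nor $Y$.*

*(b) Every extension of a forbidden coloring $b$ gives the same color to two consecutive nodes of the chain of $b$.*

*(c) Let $\mathbf I$ consist of primary switches and nodes of the chain of $b$. Suppose that it contains a whole color class of $b$ and two consecutive chain nodes. Then $\mathbf I\cup\{X,Y,B_0,D_0\}$, together with the covariates joining members of $\mathbf I$, is bidirected-connected.*

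*Proof.* (a) Consider the chain of $b$. The probe coloring is neither $b$ nor $1-b$, so it gives the same color to both members of some listed pair, say the $k$th. Give $C_{2k}$ the opposite color. Color the other chain nodes alternately, working inward from each end.

Now consider a bidirected path from $D_0$ whose switches all have the same color. It can visit only odd chain nodes, the chosen nodes $C_{2k}$, and joining covariates. In particular, it cannot reach $X$ or $Y$.

(b) The chain has an even number of steps, and its ends have different colors.

(c) Each primary switch is adjacent to $B_0$. Each inner even node is joined to a member of each color class, and each odd node is adjacent to $D_0$. The consecutive pair connects the part containing $B_0$ to the part containing $D_0$. ∎

### 3.4 From Two Models to a Solution

**Proposition 7.** *Let $M_0,M_1$ be positive models for $\mathcal G$ with the same selected distribution and different effects $P(y\mid\mathrm{do}(x))$. Then they have the same admissible distribution of $\mathbf W$, and under it the averaging system has a solution with $f_1\ne0$.*

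*Proof.* The set $\overline{\mathbf W}$ contains all its parents and is adjacent to no switch. By Lemma 4, its distribution $P(\overline{\mathbf w})$ is the same in both models and in all hybrids. The blocks are independent by (Q2).

Fix values of $X$, $Y$ and all gates. Inside a factor, a gadget stands for its gate and its covariates, and commas denote unions. Put $\pi_{\theta,g}=Q_\theta[D_g]$. For a set $\mathcal C$ of gadgets, define a function of $\overline{\mathbf w}$ by

$$F_\theta(\mathcal C)=\frac1{P(\overline{\mathbf w})}\sum_{\text{covariates of }\mathcal C}\frac{Q^*_\theta[\overline{\mathbf W},X,Y,\mathcal C]}{\prod_{g\in\mathcal C}\pi_{1-\theta,g}}.$$

By (Q2), $F_\theta(\emptyset)$ is the constant $p_\theta=Q_\theta[X,Y]$.

**Step 1: every probe $(\alpha,\mathcal B)$ satisfies**

$$F_0(\{\alpha\})=F_1(\mathcal B).\tag{4}$$

Extend the probe to a coloring $c$ as in Lemma 6(a). Lemma 4 gives $Q^c_0[\mathbf N]=H_c=Q^c_1[\mathbf N]$. We remove nodes from this equality.

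Suppose that $Q^c_0[\mathbf R]=Q^c_1[\mathbf R]$ with $X,Y\in\mathbf R$. Suppose also that, in both graphs, the district of a gate $D$ within $\mathbf R$ avoids $X$ and $Y$. By (Q2), in either model,

$$\frac{Q^c_\theta[\mathbf R]}{Q^c_\theta[\mathbf R\setminus\{D\}]}=\frac{Q^c_\theta[\mathbf R\setminus\{X,Y\}]}{Q^c_\theta[\mathbf R\setminus\{X,Y,D\}]}.$$

By (Q3), the factors on the right are obtained from $Q^c_\theta[\mathbf R]$ by summing out $Y$, then $X$, then $D$. The equality between the models thus persists after removing $D$. The covariates of $D$ are then childless and can be summed out.

Lemma 6(a) lets us remove the guard in this way. We can then remove each gadget outside $\{\alpha\}\cup\mathcal B$. Indeed, the link at its gate has exactly one foreign switch in either model, so the district of the gate contains at most the gate and the middle covariate of that link. This leaves

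$$Q^c_0[\overline{\mathbf W},X,Y,\alpha,\mathcal B]=Q^c_1[\overline{\mathbf W},X,Y,\alpha,\mathcal B].$$

Divide both sides by $P(\overline{\mathbf w})\,\pi_{1,\alpha}\prod_{g\in\mathcal B}\pi_{0,g}$ and sum over all remaining covariates.

In $M^c_0$ the gates of $\mathcal B$ have no bidirected edges, and their factors are $\pi_{0,g}$. The division removes them, and their covariates sum out. All switches adjacent to the remaining nodes are foreign, so the left side becomes $F_0(\{\alpha\})$. In the same way, $\alpha$ disappears from the right side, which becomes $F_1(\mathcal B)$. This proves (4).

**Step 2: averaging removes a gadget.** Take a probe, and let $(\theta,\mathcal C)$ be $(0,\{\alpha\})$ or $(1,\mathcal B)$. We claim that for an averaging gadget $g\in\mathcal C$,

$$\mathsf A_gF_\theta(\mathcal C)=F_\theta(\mathcal C\setminus\{g\}).\tag{5}$$

Note that $\mathcal C\setminus\{g\}$ is either empty or a reading gadget with read set $\mathbf T_g$. We first show that every set $\mathbf R$ of nodes among $X$, $Y$ and $\mathcal C$ satisfies

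$$\mathsf A_g\left(\frac{Q^*_\theta[\overline{\mathbf W},\mathbf R]}{P(\overline{\mathbf w})}\right)=Q^*_\theta[\mathbf R].\tag{6}$$

Suppose that $g\ne\omega$. Then $O$ has no bidirected edge to $\mathbf W\cup\mathbf R$, so the factor $P(o\mid\mathbf w)$ cancels. The nodes of $\mathbf W\setminus\mathbf T_g$ have no children in $\mathbf W\cup\mathbf R$. Writing $\mathbf T'=\mathbf T_g\cap\mathbf W$, property (Q3) turns the left side of (6) into $Q^*_\theta[\mathbf T',\mathbf R]/P(\mathbf t')$. If $g=\omega$, summing out $O$ gives the same expression. No bidirected edge joins $\mathbf T'$ to $\mathbf R$, so (6) follows from (Q2).

In $M^c_{1-\theta}$ the gate $D_g$ has no bidirected edges. Therefore $\pi_{1-\theta,g}$ is its conditional distribution under $H_c$, given $\overline{\mathbf W}$ and the covariates of $g$. Expressing this in $M^c_\theta$ by (Q1), we get

$$Q^*_\theta[\overline{\mathbf W},g]=\pi_{1-\theta,g}\,Q^*_\theta[\overline{\mathbf W},g\setminus\{D_g\}].$$

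The function $\pi_{1-\theta,g}$ depends on $\overline{\mathbf W}$ only through $\mathbf T_g$, so it can be taken outside $\mathsf A_g$. Equation (6) then gives the first equality in

$$\pi_{1-\theta,g}=\frac{Q^*_\theta[g]}{Q^*_\theta[g\setminus\{D_g\}]}=\frac{Q^*_\theta[X,Y,\mathcal C]}{Q^*_\theta[X,Y,\mathcal C\setminus\{D_g\}]}.\tag{7}$$

The second follows from (Q2). In both node sets, the district of $D_g$ consists of $D_g$, $L'_g$ and the covariate between them.

Apply (6) to the definition of $F_\theta(\mathcal C)$, again taking the functions $\pi$ outside $\mathsf A_g$. This gives

$$\mathsf A_gF_\theta(\mathcal C)=\sum_{\text{covariates of }\mathcal C}\frac{Q^*_\theta[X,Y,\mathcal C]}{\prod_{g'\in\mathcal C}\pi_{1-\theta,g'}}.$$

By (7), the division removes $D_g$. The covariates of $g$ then sum out. The remaining nodes have no bidirected edges to $\overline{\mathbf W}$, so the result is $F_\theta(\mathcal C\setminus\{g\})$. This proves (5).

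**Step 3: the solution.** Put $u_i=F_0(\{\alpha_i\})$. For each equation $r$ of the form (1), equations (4) and (5) give

$$u_j=F_1(\{\beta_r\})=\mathsf A_{\gamma_r}F_1(\{\beta_r,\gamma_r\})=\mathsf A_{\gamma_r}u_i.$$

They also give $\mathsf A_{\alpha_1}u_1=p_0$ and $\mathsf A_\omega u_1=p_1$. Thus, for every $o$, the functions $f_i=u_i(\cdot,o)-p_0$ solve (1) and (2).

Suppose that $f_1=0$ in all these solutions, for all choices of the fixed values. Then $u_1=p_0$, and hence $p_1=p_0$. This says that $Q_0[X,Y]=Q_1[X,Y]$.

Since $Q_\theta[X,Y]=Q_\theta[X]\,Q_\theta[Y]$, dividing by the sum over $y$ gives $Q_0[Y]=Q_1[Y]$. But $X$ is the only parent of $Y$, so $Q_\theta[Y]=P_\theta(y\mid\mathrm{do}(x))$. This contradicts the assumption that the effects differ. ∎

### 3.5 From a Solution to Two Models

We construct counterexamples by perturbing a base model on $\mathbf V$, with distribution $P^\circ$ and factors $Q^\circ$. In the base model, each node is drawn from a strictly positive kernel given its parents and its shared exogenous variables.

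Let $\mathbf J\subseteq\mathbf V$ be bidirected-connected and contain $Y$. A *term on $\mathbf J$* is a function

$$Q^\circ[\mathbf V\setminus\mathbf J]\prod_{A\in\mathbf J}\zeta_A,$$

where $\zeta_A$ is a real function of $A$ and its parents that sums to zero over the values of $A$.

**Lemma 8 (Perturbation).** *Let $t_1,\dots,t_k$ be terms on $\mathbf J_1,\dots,\mathbf J_k$. For all sufficiently small $\varepsilon>0$, there is a model with strictly positive distribution $P^\circ+\varepsilon\sum_it_i$ and with*

$$Q[Y]=Q^\circ[Y]+\varepsilon\sum_{i:\ \mathbf J_i=\{Y\}}\zeta_{i,Y}.$$

*Every added exogenous variable enters at most two equations.*

The proof is in Appendix A.

**Proposition 9.** *Suppose that the system has a solution as in Proposition 5(b). Then $\mathcal G$ has two positive models with the same $P(\mathbf V,S=1)$ and different effects $P(y\mid\mathrm{do}(x))$. In these models all observed variables outside $\mathbf W$ are binary, and each exogenous variable enters at most two equations.*

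*Proof.*

**Step 1: base models.** Give $\mathbf W$ the distribution from Proposition 5(b). Let $O$ be a sign with $\mathbb E[O\mid\mathbf w]=f_1(\mathbf w)/2$. Let all other nodes of $\mathbf N$ be independent uniform signs.

In base model $\theta$, let the switches be independent $\{0,1\}$-valued variables with $P_\theta(Z_j=1)=(1+\theta)/3$. Write $P^\circ_\theta$ for the joint distribution. The variable $\xi_j=3Z_j-1$ has mean $\theta$. For a set $\mathbf I$ of switches, put

$$\mu_{\theta,\mathbf I}=\prod_{Z_j\in\mathbf I}(\xi_j-\theta).$$

**Step 2: perturbations that preserve the effect.** Call a function $\varphi(\mathbf z,\overline{\mathbf w})$ *$\theta$-neutral* if $y\,\varphi\,P^\circ_\theta$ is a sum of terms on sets other than $\{Y\}$. These functions form a vector space.

A function $h(\overline{\mathbf w})$ *fits* a reading gadget $g$ if it depends only on $\mathbf T_g$. It *fits* an averaging gadget $g$ if $\mathsf A_gh=0$. We claim that $\mu_{\theta,\mathbf I}\,h$ is $\theta$-neutral in the following two cases.

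- **(N1)** $\mathbf I$ is the set of switches of a gadget that $h$ fits.
- **(N2)** $\mathbf I$ is as in Lemma 6(c), and $h$ is arbitrary.

For a reading gadget, let $\mathbf J$ consist of $X$, $Y$ and the gadget with its switches. For (N2), let $\mathbf J$ be the connected set of Lemma 6(c). In both cases $\mathbf J$ contains exactly one gate $D$. Its parents include all covariates in $\mathbf J$ and all arguments of $h$. With $K$ ranging over the covariates in $\mathbf J$, take

$$\zeta_Y=\frac{yx}2,\quad\zeta_X=\frac{xd}2,\quad\zeta_D=\frac{d\,h\prod_Kk}2,\quad\zeta_K=\frac k2,\quad\zeta_{Z_j}=P_\theta(z_j)(\xi_j-\theta).\tag{8}$$

Each of these sums to zero over its own variable. The signs $x,d,k$ cancel in the product, so the term equals $y\,\mu_{\theta,\mathbf I}\,h\,P^\circ_\theta$.

For the gadget $\omega$, include also $O$ in $\mathbf J$, which connects the two halves of the gadget. Use (8) without the factor $h$ in $\zeta_D$, and set $\zeta_O=P(o\mid\mathbf w)\,h$. This sums to zero because $h$ fits.

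For any other averaging gadget $g$, put $\mathbf E=\mathbf W\setminus\mathbf T_g$. Then $P(\mathbf w)h$ sums to zero over $\mathbf E$. We show that every function with this property is a sum of functions

$$\rho(\mathbf t_g)\,P(\mathbf w_{\mathbf W\setminus\Sigma})\prod_{A\in\Sigma}\zeta_A(a),\qquad\emptyset\ne\Sigma\subseteq\mathbf E,\quad\sum_a\zeta_A(a)=0.\tag{9}$$

Let $\mathcal V_\Sigma$ be the span of the products $\rho\prod_{A\in\Sigma}\zeta_A$. Split the functions of each coordinate into constants and functions with sum zero. This shows that the functions with sum zero over $\mathbf E$ form the space $\bigoplus_{\Sigma\ne\emptyset}\mathcal V_\Sigma$.

Consider the linear map on this space that multiplies $\mathcal V_\Sigma$ by $P(\mathbf w_{\mathbf W\setminus\Sigma})$. It sends $\mathcal V_\Sigma$ into $\bigoplus_{\Sigma'\supseteq\Sigma}\mathcal V_{\Sigma'}$. Its diagonal block is multiplication by the uniform average of $P(\mathbf w_{\mathbf W\setminus\Sigma})$ over $\mathbf E\setminus\Sigma$, which is a positive function of $\mathbf t_g$. The map is thus block triangular and invertible, which proves the decomposition.

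For a summand (9), include $\Sigma$ in $\mathbf J$ with the given functions $\zeta_A$, and use (8) with $\rho$ in place of $h$. The set $\mathbf J$ is connected because $\Sigma\ne\emptyset$. Since

$$Q^\circ[\overline{\mathbf W}\setminus\Sigma]=P(\mathbf w_{\mathbf W\setminus\Sigma})\,P(o\mid\mathbf w),$$

these terms sum to $y\,\mu_{\theta,\mathbf I}\,h\,P^\circ_\theta$. This proves (N1) and (N2).

**Step 3: a common perturbation.** We construct a function $\psi$ such that $\psi-\theta$ is $\theta$-neutral for both values of $\theta$.

Put $u_i=2o\,f_i(\mathbf w)$. Then $u_j=\mathsf A_{\gamma_r}u_i$ for each equation $r$. Moreover, $\mathsf A_{\alpha_1}u_1=0$ and $\mathsf A_\omega u_1=f_1^2=1$. Hence each of the following functions fits its gadget:

$$h_{\alpha_i}=u_i,\quad h_{\beta_r}=1-u_j,\quad h_{\gamma_r}=u_j-u_i,\quad h_\omega=1-u_1,\quad h_\sigma=1-\sum_{g\ne\sigma}h_g.$$

For a coloring $c$, define

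$$\Gamma(c)=\sum_gh_g\prod_{Z_j\text{ in }g}c_j.$$

This depends only on the primary part $c'$ of $c$. If $c'$ is allowed, then

$$\Gamma(c)+\Gamma(1-c)=1.\tag{10}$$

Indeed, for a probe $(\alpha,\mathcal B)$ or its complement, the left side is $h_\alpha+\sum_{g\in\mathcal B}h_g=1$. For a constant coloring it is $\sum_gh_g=1$.

For forbidden $b$, put $\delta_b=1-\Gamma(b)-\Gamma(1-b)$. Let $\lambda_b(c)$ be 1 if two consecutive nodes in the chain of $b$ have color 1, and 0 otherwise. By (10), the following two expressions agree on every coloring:

$$\begin{aligned}
\psi(c)&=\Gamma(c)+\sum_b\mathbf 1[c'=b]\,\lambda_b(c)\,\delta_b\\
&=1-\Gamma(1-c)-\sum_b\mathbf 1[c'=b]\,(1-\lambda_b(c))\,\delta_b.
\end{aligned}\tag{11}$$

Extend $\psi$ multilinearly in $c$ and substitute $c=\xi$. By (N1), $\Gamma(\xi)$ is 0-neutral and $\Gamma(1-\xi)$ is 1-neutral.

For the remaining summands we use a consequence of Möbius inversion. If a function on a Boolean cube vanishes outside an upward closed family of sets, then every monomial of its multilinear extension belongs to that family.

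The function $\mathbf 1[c'=b]\lambda_b$ involves only primary switches and the chain of $b$. It vanishes unless the nodes of color 1 include a color class of $b$ and two consecutive chain nodes. Its monomials therefore satisfy (N2) with $\theta=0$.

By Lemma 6(b), the function $\mathbf 1[c'=b](1-\lambda_b)$ has the same property for color 0. Its monomials in the variables $1-c_j$ satisfy (N2) with $\theta=1$.

The two lines of (11) now show that $\psi$ is 0-neutral and that $\psi-1$ is 1-neutral.

**Step 4: the two models.** The function $\theta yP^\circ_\theta$ is a term on $\{Y\}$, with $\zeta_Y=\theta y/2$. For a common small $\varepsilon>0$, Lemma 8 therefore gives models with

$$P_\theta(\mathbf v)=P^\circ_\theta(\mathbf v)\,(1+\varepsilon y\psi),\qquad P_\theta(y\mid\mathrm{do}(x))=\frac{1+\varepsilon\theta y}2.$$

Their effects differ. Choose the selection probabilities

$$P_\theta(S=1\mid\mathbf z)=\prod_j\frac1{4P_\theta(z_j)}\in(0,1).$$

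They cancel the only factors of $P^\circ_\theta$ that depend on $\theta$. Hence $P_0(\mathbf v,S=1)=P_1(\mathbf v,S=1)>0$ for all $\mathbf v$. ∎

### 3.6 Completing the Reduction

*Proof of Theorem 3.* Given a two-counter machine, construct its averaging system and the graph $\mathcal G$. If the machine does not halt, the effect is recoverable by Propositions 5(a) and 7. If it halts, the effect is not recoverable by Propositions 5(b) and 9.

The first implication covers all positive models, and the counterexample in the second satisfies restrictions 1–4. Hardness therefore holds under any combination of them.

In $\mathcal G$, the node $Y$ shares no exogenous variable with $S$ or with a switch. Under $\mathrm{do}(x)$ it is thus independent of $S$. The population and sub-population effects coincide, so the same reduction applies to both.

For membership in $\Pi^0_1$, enumerate the ranges, exogenous variables and structural functions of two finite models. For each choice, being a counterexample is a Boolean combination of polynomial equations and inequalities in the exogenous probabilities, with integer coefficients. Its satisfiability is decidable (Tarski, 1951). Non-recoverability is therefore recursively enumerable. ∎

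**Corollary 10.**

*(a) Every sound proof system with a recursively enumerable set of theorems fails to establish the recoverability of some recoverable effect. This includes do-calculus and all its sound, effective extensions.*

*(b) No computable function of the graph bounds the ranges of the observed variables needed in a counterexample.*

*Proof.* (a) A $\Pi^0_1$-complete set is not recursively enumerable.

(b) Suppose that such a bound exists. By Propositions 5, 7 and 9, a machine halts exactly when its system has a solution with $f_1\ne0$ under an admissible distribution whose ranges respect the bound for $\mathcal G$. Tarski's procedure would decide this, and hence decide halting. ∎

## 4 Conclusion and Discussion

Causal identification takes polynomial time under confounding alone, but becomes undecidable once a selection variable is added. The selection mechanism can be simple: in our counterexamples it is a product of probabilities for independent binary covariates. Any identification problem that contains this one as a special case, such as recovery with optional external data, is undecidable as well. The soundness of existing algorithms is unaffected, but their failure cannot in general be read as a proof of non-recoverability.

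The result concerns finite variables with unspecified ranges, and it requires agreement over all positive models. The contraction in Proposition 5(a) uses both finiteness and positivity, so we make no claim for unrestricted continuous variables or for definitions that permit zero probabilities. Our graphs are also large and have many switches. It remains open whether recoverability is decidable when the number of ancestors of $S$ is bounded.

## Appendix A: Proof of the Perturbation Lemma

Choose a bidirected spanning tree of each $\mathbf J_i$. For each edge of each tree, introduce an independent uniform sign shared by its two endpoints. Let $s_{i,A}$ be the product of the signs of tree $i$ at the node $A$, with the empty product equal to one. To the base kernel of $A$, add

$$\sum_{i:\ A\in\mathbf J_i}\varepsilon^{1/|\mathbf J_i|}\,s_{i,A}\,\zeta_{i,A}.$$

The kernel still sums to one, and it is strictly positive for small $\varepsilon$. It can be realized by a structural equation with finite private noise.

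The joint distribution is the expectation of the product of the kernels. Expand this product, so that each node chooses either its base kernel or one summand $i$.

If a nonempty proper subset of $\mathbf J_i$ chooses $i$, then some edge of tree $i$ has exactly one endpoint in that subset. Its sign occurs once, so the expectation vanishes. Two different indices cannot both be chosen by all of their nodes, because every $\mathbf J_i$ contains $Y$. The surviving contributions are therefore $P^\circ$ and the terms $\varepsilon t_i$.

Finally, $Q[Y]$ is the expectation of the kernel of $Y$. The sign product $s_{i,Y}$ has mean zero unless $\mathbf J_i=\{Y\}$, which gives the stated formula. ∎
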